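# A globally and superlinearly convergent quasi-Newton method for symmetric nonlinear equations that does not square the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A derivative-free quasi-Newton method is proposed for nonlinear equations whose Jacobian is symmetric, possibly indefinite, and has its singular values in a known interval $[m,M]$ with $m>0$. Let $\kappa=M/m$. For any given $\varepsilon\in(0,1/6]$, all iterative matrices are positive definite with condition number at most $(1+\varepsilon)^4\kappa$, and no eigenvalue computation is needed. The method converges globally and R-superlinearly when the Jacobian is continuous. When it is Lipschitz continuous, the convergence is Q-superlinear and $\|F(x_k)\|\le(\Gamma/k)^k\|F(x_0)\|$ for all $k\ge1$, with an explicit $\Gamma$.

## 1. Introduction

Quasi-Newton methods with positive definite iterative matrices are a standard tool for the symmetric nonlinear equations
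$$F(x)=0,\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is of class $C^1$ and $J(x)=F'(x)$ is symmetric. In saddle point problems and KKT systems the Jacobian is indefinite. This paper studies how well conditioned the iterative matrices can be in that case. We write $F_k=F(x_k)$, $J_k=J(x_k)$ and $s_k=x_{k+1}-x_k=\alpha_kd_k$. We suppose that the singular values of $J$ lie in $[m,M]$ and set $\kappa=M/m$.

The Gauss-Newton-based BFGS method of Li and Fukushima [6] uses $d_k=-B_k^{-1}g_k$, where $g_k$ is a difference approximation of $J_kF_k$. Under suitable conditions it converges globally and superlinearly, as does its variant in [3]. However, $B_k$ imitates $J_k^2$, whose condition number can be $\kappa^2$. To avoid this squaring, Zhou [15] applied the BFGS formula to a regularization of $y_k=F_{k+1}-F_k$ and proved global convergence with the direction
$$d_k=-B_k^{-1}\big(\alpha_{k-1}F_k+(1-\alpha_{k-1})g_k\big).\tag{2}$$
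Much smaller condition numbers were observed in the experiments of [15], but neither a bound on them nor a convergence rate was proved.

In fact, that method admits no bound in terms of $\kappa$. Take $F(x)=\operatorname{diag}(1,-1)x$, $B_0=I$, $\alpha_{-1}\ne1/2$ and $x_0=t(1-2\alpha_{-1},1)^T$. Then $s_0$ is parallel to $(1,1)^T$, so $y_0^Ts_0=0$. The rule in [15, (10)] gives $B_1s_0=y_0+c\|F_0\|s_0$ with a fixed $c>0$. Although $\kappa=1$,
$$\operatorname{cond}(B_1)\ge\frac{\|B_1s_0\|^2\|s_0\|^2}{(s_0^TB_1s_0)^2}=1+\frac1{c^2\|F_0\|^2}\to\infty\qquad(t\to0).$$

The direction (2) is also an obstacle. For $F(x)=Ax$, the next lemma compares it with the direction $-B^{-1}AB^{-1}F(x)$. It concerns matrices $B$ for which the unit step iteration has spectral radius at most $\varrho$.

**Lemma 1.1.** *Let $A$ be symmetric with singular values in $[m,M]$, and let $M$ and $-m$ be eigenvalues of $A$. Let $B$ be symmetric and positive definite, $a\in[0,1]$ and $\varrho\in[0,1)$.*

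*(i) If the spectrum of $B^{-1}(aA+(1-a)A^2)$ lies in $[1-\varrho,1+\varrho]$, then $\operatorname{cond}(B)\ge\frac{1-\varrho}{1+\varrho}\kappa^2$.*

*(ii) If the spectrum of $(B^{-1}A)^2$ lies in $[1-\varrho,1+\varrho]$, then $\operatorname{cond}(B)\ge\big(\frac{1-\varrho}{1+\varrho}\big)^{1/2}\kappa$.*

**Proof.** Every nonsingular $G$ satisfies $\operatorname{cond}(G)\le\operatorname{cond}(B)\operatorname{cond}(B^{-1/2}GB^{-1/2})$. Taking $G=A$ gives (ii). In (i), $G=aA+(1-a)A^2$ must be positive definite, so $a<1$. It has one eigenvalue at least $(1-a)M^2$ and one at most $(1-a)m^2$. Hence $\operatorname{cond}(G)\ge\kappa^2$. □

We therefore ask whether low rank updates can keep positive definite matrices at the level $\kappa$ of part (ii), at every iteration, and still give global and superlinear convergence. We show that they can, up to a factor arbitrarily close to one, provided that $m$ and $M$ are known. The main device is a new update of rank at most four, which replaces the BFGS formula.

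The positive definite solutions of $(B^{-1}A)^2=I$ are Hermite's majorants of $A$; see [13]. One of them is $|A|=(A^2)^{1/2}$, which attains equality in Lemma 1.1(ii) for $\varrho=0$. It underlies absolute value preconditioning [14] and the preconditioner fitted in [8]. A positive definite update that treats both signs of curvature alike is given in [1].

As for explicit rates, Liu and Luo [9, 10] obtained superlinear bounds that cover indefinite problems. These are asymptotically faster than ours, but they are local and their matrices approximate $J^2$ or a Gram matrix of $J$. Global explicit rates are known for strongly convex minimization (see [5] and its references) and for strongly monotone equations [4], where the spectrum of the matrices is controlled by Lanczos computations. We know of no earlier low rank update for indefinite problems that combines positive definiteness, a condition number $O(\kappa)$ and superlinear convergence.

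Section 2 gives the algorithm, the bound on the condition number and global R-superlinear convergence. Section 3 gives the explicit rate. All norms without subscript and all condition numbers are Euclidean, $|u|_H=(u^THu)^{1/2}$, and $X\preceq Y$ means that $Y-X$ is positive semidefinite.

## 2. Algorithm and global convergence

Fix $x_0$ and a positive sequence $\{\eta_k\}$ with $\sum_k\eta_k\le\eta\le1/2$. Let
$$\Omega=\{x\mid\|F(x)\|\le e^{\eta}\|F_0\|\}.$$
We impose the same conditions on $F$ as in [15].

**Assumption 2.1.** On an open convex set $\Omega_1\supset\Omega$, the Jacobian is symmetric and satisfies $m\|u\|\le\|J(x)u\|\le M\|u\|$ for all $u\in\mathbb R^n$, where $m>0$.

Choose $\varepsilon\in(0,1/6]$ and set
$$\beta=1+\varepsilon,\qquad\mu=m/\beta^2,\qquad\Lambda=\beta^2M,\qquad K=\Lambda/\mu=\beta^4\kappa.$$

We first explain the idea, in terms of $H=B^{-1}$ and a constant Jacobian $A$. The step $-HAHf$ changes a residual $f$ into $r=f-AHAHf$. We start with a large $H$ and try to decrease $\ln\det H$ in proportion to $\min\{1,|r|_H/|f|_H\}$, while keeping
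$$H\succeq\pm A^{-1}\qquad\text{and}\qquad H\succeq\Lambda^{-1}I.$$
The first condition allows us to subtract a multiple of $Hrr^TH$. To keep the second, we add a multiple of $rr^T$, which may cancel the decrease of the determinant. However, this addition makes room in the first condition for subtracting a multiple of $HArr^TAH$. That subtraction recovers the loss, and its own compensation is cheaper.

Accordingly, for vectors $r\ne0$ and $w\approx Ar$ and a number $\rho\in[0,1]$, we define
$$\hat H=H-\frac{\varepsilon\rho}{20}\Big(HUU^TH-\frac{\beta}{\Lambda^2}UU^T\Big),\qquad U=\Big[\frac{r}{|r|_H},\ \frac{w}{\max\{\Lambda|r|_H,|w|_H\}}\Big].\tag{3}$$
If $r=0$, we set $\hat H=H$.

Let $p\ge1$ be an integer. Products $J_ku$ are replaced by
$$D_k(u)=\frac{\|u\|}{h_k}\Big(F\Big(x_k+h_k\frac{u}{\|u\|}\Big)-F_k\Big),\qquad h_k=\frac{\eta_k\|F_0\|}{6pM},$$
with $D_k(0)=0$. The line search below is of the type introduced in [6, 7]. The scaling in Step 6(c) follows the correction strategy of [11], and the use of $\ln\det$ as a potential follows [2, 12].

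**Algorithm 2.1**

**Step 1.** Set $H_0=(\beta/m)I$, $Q=40\varepsilon^{-2}n\ln K$, $\ell_0=1$ and $k=k_0=0$.

**Step 2.** Stop if $F_k=0$.

**Step 3.** Set $r^0=F_k$. For $i=1,\dots,p$, compute
$$d^i=-H_kD_k(H_kr^{i-1}),\qquad r^i=r^{i-1}+D_k(d^i).$$
Set $d_k=d^1+\dots+d^p$. Take the first $i$ that maximizes $|r^i|_{H_k}/|r^{i-1}|_{H_k}$, where $0/0=0$, and set
$$r_k=r^i,\qquad\rho_k=\min\{1,|r^i|_{H_k}/|r^{i-1}|_{H_k}\}.$$

**Step 4.** Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
$$\|F(x_k+\alpha d_k)\|\le(1+\eta_k)\|F_k\|-\frac\alpha9\big(\|F_k\|+m\|d_k\|\big).\tag{4}$$
Set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 5.** Compute $\hat H_k$ by (3) with $(H,r,w,\rho)=(H_k,r_k,D_k(r_k),\rho_k)$. Set $t_k=\eta_k+m\|s_k\|/\|F_0\|$ and $\theta_k=\ell_kt_k$.

**Step 6.** Use the first case that applies.

- (a) If $\sum_{j=k_0}^k\theta_j>\ln\beta$, set $H_{k+1}=H_0$, $\ell_{k+1}=\ell_k$ and $k_0=k+1$.
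- (b) If $\sum_{j=k_0}^k\rho_j>Q$, set $H_{k+1}=H_0$, $\ell_{k+1}=\ell_k+1$ and $k_0=k+1$.
- (c) Otherwise set $H_{k+1}=e^{\theta_k}\hat H_k$ and $\ell_{k+1}=\ell_k$.

**Step 7.** Increase $k$ by one and return to Step 2.

Apart from the line search, an iteration needs at most $2p+1$ function values and $O(pn^2)$ operations. For $p=1$, the direction differs from that of [6] in that the difference is taken along $H_kF_k$ instead of $F_k$.

The line search terminates because $\eta_k\|F_k\|>0$. We assume from now on that $F_k\neq0$ for all $k$. The iterations that begin with the same value of $k_0$ form a *cycle*.

The next two lemmas describe the update (3). In their proofs we may assume $r\ne0$, and we write
$$S=H^{1/2},\qquad P=\Lambda^{-1}H^{-1},\qquad V=SU=[v,y],\qquad\gamma=\varepsilon\rho/20.$$
Then $\|v\|=1$, $\|y\|\le1$, and
$$X:=S^{-1}\hat HS^{-1}=I-\gamma\big(VV^T-\beta PVV^TP\big).\tag{5}$$
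If $H\succeq\Lambda^{-1}I$, then $0\preceq P\preceq I$, and hence $\frac12I\preceq X\preceq2I$. We will also use
$$(c_1+c_2)^2\le\beta c_1^2+(\beta/\varepsilon)c_2^2.\tag{6}$$

**Lemma 2.1.** *Let $\nu\Lambda\ge\beta$. If $\Lambda^{-1}I\preceq H\preceq\nu I$, then $\Lambda^{-1}I\preceq\hat H\preceq\nu I$ for all $r$, $w$ and $\rho\in[0,1]$.*

**Proof.** Split $z=Pz+(I-P)z$. Since $\|V\|^2\le2$ and $(I-P)^2\preceq I-P$, inequality (6) gives
$$\|V^Tz\|^2\le\beta\|V^TPz\|^2+(2\beta/\varepsilon)\,z^T(I-P)z.$$
As $2\gamma\beta/\varepsilon\le1$, we get $X\succeq P$, that is, $\hat H\succeq\Lambda^{-1}I$.

Next split $z=Hz/\nu+(I-H/\nu)z$ and use $\|U\|^2\le2\Lambda$. In the same way,
$$\frac{\gamma\beta}{\Lambda^2}\|U^Tz\|^2\le\gamma\Big(\frac{\beta}{\nu\Lambda}\Big)^2\|U^THz\|^2+\frac{2\gamma\beta}{\varepsilon}\cdot\frac{\beta}{\nu\Lambda}\,z^T(\nu I-H)z.$$
The right side is at most $\gamma\|U^THz\|^2+z^T(\nu I-H)z$. Hence $\hat H\preceq\nu I$. □

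For a nonsingular symmetric $A$, let $\zeta(H,A)$ be the least $\zeta$ such that $\pm A^{-1}\preceq\zeta H$. Equivalently, $1/\zeta(H,A)$ is the smallest singular value of $H^{1/2}AH^{1/2}$. The following lemma is the key to the analysis.

**Lemma 2.2.** *Let $H\succeq\Lambda^{-1}I$, $\zeta=\zeta(H,A)\le1$, $f\ne0$ and $0\le\delta\le\varepsilon/4$. Suppose that*
$$|r-(f-AHAHf)|_H\le\delta|f|_H,\qquad|w-Ar|_H\le\delta\Lambda|r|_H,\qquad\|w\|\le M\|r\|,\tag{7}$$
*and let $\rho=\min\{1,|r|_H/|f|_H\}$. Then*
$$\ln\det\hat H\le\ln\det H-\frac{\varepsilon^2\rho}{40},\qquad\zeta(\hat H,A)\le\frac{3+\zeta}4+\delta.\tag{8}$$

**Proof.** Let $T=SAS$, so that $\|T^{-1}\|=\zeta\le1$. Since $SAr/(\Lambda|r|_H)=TPv$, it follows from (3) and (7) that
$$y=cTPv+\Delta,\qquad0<c\le1,\qquad\|\Delta\|\le\delta,\tag{9}$$
where $c=1$ or $\|y\|=1$.

(i) *The determinant.* In both cases $\|y\|\ge\|Pv\|-\delta$. Both norms are at most one, so $\|y\|^2\ge\|Pv\|^2-2\delta$. Moreover, $\|S^{-1}\|\le\sqrt\Lambda$ gives
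$$\|Py\|\le\frac{\|S^{-1}w\|}{\Lambda^2|r|_H}\le\frac M\Lambda=\beta^{-2}.$$
Using $\beta^{-3}\le1-3\varepsilon+6\varepsilon^2\le1-2\varepsilon$, we obtain
$$\operatorname{tr}(I-X)=\gamma\big(1+\|y\|^2-\beta\|Pv\|^2-\beta\|Py\|^2\big)\ge\gamma(1-\varepsilon-2\delta-\beta^{-3})\ge\frac{\gamma\varepsilon}2.$$
Since $\ln\det X\le\operatorname{tr}(X-I)$, the first inequality in (8) follows.

(ii) *The bound on $\zeta(\hat H,A)$.* Let $Z=\pm T^{-1}$ with either sign, and let $N=I-Z$. Then $(1-\zeta)I\preceq N\preceq2I$. Fix a unit vector $z$ and put $q=z^TNz$.

By (9), $y=Ny\pm cPv+Z\Delta$. The Cauchy-Schwarz inequality gives $|z^TNy|\le\sqrt{2q}$. Hence (6) yields
$$(y^Tz)^2\le\beta(v^TPz)^2+(\beta/\varepsilon)(4q+2\delta^2).\tag{10}$$

We next show that
$$\rho(v^Tz)^2\le24q+2\delta.\tag{11}$$
Put $\sigma=|r|_H/|f|_H$, $u=Sf/|f|_H$ and $a=(I-T^2)u$. By (7), $\|\sigma v-a\|\le\delta$. If $\sigma\le\delta$, then (11) is clear. Otherwise $\|a\|\le2\sigma$. The matrix $R=I-T^{-2}$ satisfies $0\preceq R=2N-N^2\preceq2N$, and $a=-RT^2u$. Therefore
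$$(a^Tz)^2\le(u^TT^2RT^2u)(z^TRz)\le2\big(\|a\|^2-u^Ta\big)q\le(8\sigma^2+4\sigma)q.$$
Thus $\sigma^2(v^Tz)^2\le(16\sigma^2+8\sigma)q+2\delta^2$. This gives (11), because $\rho=\min\{1,\sigma\}$ and $\sigma>\delta$.

Combining (5), (10) and (11), we find
$$z^T(X-Z)z\ge q-\frac{\varepsilon(24q+2\delta)+\beta(4q+2\delta^2)}{20}\ge\frac{q-\delta}2.$$
Since $q\ge1-\zeta$ and $\frac12I\preceq X\preceq2I$, it follows that $X-Z\succeq\big(\frac{1-\zeta}4-\delta\big)X$. Multiplying by $S$ on both sides gives $\pm A^{-1}\preceq\big(\frac{3+\zeta}4+\delta\big)\hat H$. □

We now return to the algorithm.

**Theorem 2.3.** *The matrices $B_k=H_k^{-1}$ of Algorithm 2.1 satisfy*
$$\mu I\preceq B_k\preceq\Lambda I,\qquad\operatorname{cond}(B_k)\le(1+\varepsilon)^4\kappa\qquad\text{for all }k\ge0.$$
*The same bounds hold for $\hat H_k^{-1}$.*

**Proof.** In a cycle, put $\nu_k=(\beta/m)\exp\big(\sum_{j=k_0}^{k-1}\theta_j\big)$. Then $\nu_k\Lambda\ge\beta$, and Step 6(a) ensures $\nu_k\le1/\mu$. By Lemma 2.1 and induction, $H_k$ and $\hat H_k$ lie between $\Lambda^{-1}I$ and $\nu_kI$. □

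From (4) we have $\|F_k\|\le\prod_{j<k}(1+\eta_j)\|F_0\|\le2\|F_0\|$ and $x_k\in\Omega$. Summing (4) gives
$$\sum_{k=0}^\infty\big(\alpha_k\|F_k\|+m\|s_k\|\big)\le18\|F_0\|,\qquad\sum_{k=0}^\infty t_k\le19.\tag{12}$$
In particular, $\{x_k\}$ converges to some $x^*\in\Omega$. Define
$$\omega_k=\max_{\|x-x_k\|\le h_k}\|J(x)-J_k\|,\qquad\delta_k=\frac{2pK\omega_k}{\mu},\qquad\xi_k=\min\Big\{1,\frac{\|F_k+J_kd_k\|}{\|F_k\|}\Big\}.$$
By continuity of $J$, we have $\delta_k\to0$ and $\|J_{k+1}-J_k\|\to0$.

**Lemma 2.4.** *Let Assumption 2.1 hold. Then the ball $\|x-x_k\|\le h_k$ lies in $\Omega$. The data of Step 5 satisfy (7) with $A=J_k$, $\delta=\delta_k$ and $f=r^{i-1}$, where $i$ is the index chosen in Step 3. Moreover,*
$$\xi_k\le K^{1/(2p)}\rho_k+\delta_k.\tag{13}$$

**Proof.** If $\|x-x_k\|\le h_k$ and the segment $[x_k,x]$ lies in $\Omega_1$, then $\|F(x)\|\le\|F_k\|+\eta_k\|F_0\|\le e^\eta\|F_0\|$. Since $\Omega$ is closed and $\Omega_1$ is open, no ray from $x_k$ can leave $\Omega$ within distance $h_k$. Consequently,
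$$\|D_k(u)-J_ku\|\le\omega_k\|u\|,\qquad\|D_k(u)\|\le M\|u\|.$$
These give the last two conditions of (7), since $\sqrt K\omega_k\le\delta_k\Lambda$.

Write $H=H_k$. By Theorem 2.3, for every $u$,
$$|D_k(Hu)-J_kHu|_H\le\frac{\omega_k}\mu|u|_H,\qquad\max\{|D_k(Hu)|_H,|J_kHu|_H\}\le K|u|_H.$$
With $g=D_k(Hf)$ we have
$$r_k-(f-J_kHJ_kHf)=\big(D_k(-Hg)+J_kHg\big)-J_kH(g-J_kHf).$$
Each of the two terms has $H$-norm at most $(K\omega_k/\mu)|f|_H$. This proves the first condition of (7).

For (13) we may assume $K^{1/(2p)}\rho_k<1$. Then $|r^i|_H\le\rho_k^i|F_k|_H$ for all $i$, so
$$\|r^p\|\le\sqrt K\rho_k^p\|F_k\|\le K^{1/(2p)}\rho_k\|F_k\|,\qquad\|d^i\|\le\frac{M}{\mu^2}\|F_k\|.$$
Finally, $\|F_k+J_kd_k-r^p\|\le\omega_k\sum_i\|d^i\|\le\delta_k\|F_k\|$. □

Put $\zeta_k=\zeta(H_k,J_k)$. We call iteration $k$ *regular* if $\zeta_k\le1$ and $\delta_k\le\varepsilon/4$. Every cycle starts with $\zeta_{k_0}\le1/\beta$. If a regular iteration uses Step 6(c), then (8), $\|\hat H_k\|\le1/\mu$ and the perturbation bound for singular values give
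$$\frac1{\zeta_{k+1}}\ge e^{\theta_k}\Big[\Big(\frac{3+\zeta_k}4+\delta_k\Big)^{-1}-\frac{\|J_{k+1}-J_k\|}\mu\Big].\tag{14}$$

**Lemma 2.5.** *Let Assumption 2.1 hold. A cycle whose iterations are all regular cannot end by Step 6(b). Furthermore, $\ell_k/k\to0$ and*
$$\sum_{j=0}^k\rho_j\le900\,\varepsilon^{-3}\ell_k\,n\ln K.\tag{15}$$

**Proof.** If the iterations $k_0,\dots,k$ of a cycle are regular, then (8) and Theorem 2.3 give
$$-n\ln\Lambda\le\ln\det\hat H_k\le n\ln\frac\beta m+n\ln\beta-\frac{\varepsilon^2}{40}\sum_{j=k_0}^k\rho_j.$$
Hence $\sum_{j=k_0}^k\rho_j\le Q$, which proves the first claim.

For the second claim we may suppose that infinitely many cycles end by Step 6(b). Recall that $\delta_k\to0$ and $\|J_{k+1}-J_k\|\to0$. By (14) and induction on $i$, for each fixed $i$ the cycles that contain iteration $k_0+i$ satisfy
$$\zeta_{k_0+i}\le1-4^{-i}(1-1/\beta)+o(1)\qquad(k_0\to\infty).$$
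So, for each $i$, a sufficiently late cycle has no irregular iteration among its first $i$. By the first claim, the lengths of the cycles that end by Step 6(b) tend to infinity. Thus $\ell_k/k\to0$.

Before iteration $k$, exactly $\ell_k-1$ cycles have ended by Step 6(b). By (12), at most $19\ell_k/\ln\beta$ have ended by Step 6(a). Since $\ln\beta\ge11\varepsilon/12$, the iterations $0,\dots,k$ belong to at most $21\ell_k/\varepsilon$ cycles. Each contributes at most $Q+1\le41\varepsilon^{-2}n\ln K$ to the sum in (15). □

The following theorem needs no Lipschitz or Hölder condition on the Jacobian.

**Theorem 2.6.** *Under Assumption 2.1, the iterates of Algorithm 2.1 converge to a solution $x^*$ of (1), and*
$$\lim_{k\to\infty}\|F_k\|^{1/k}=\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=0.$$

**Proof.** By (13) and Lemma 2.5, the arithmetic means of $\{\xi_k\}$ tend to zero. In particular, the set $\mathcal I=\{k\mid\xi_k\le1/4\}$ is infinite.

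Let $k\in\mathcal I$ and $\alpha\in(0,1]$. Then $m\|d_k\|\le\|J_kd_k\|\le\frac54\|F_k\|$. With $E_k(\alpha)=\|F(x_k+\alpha d_k)-F_k-\alpha J_kd_k\|$, we have
$$\|F(x_k+\alpha d_k)\|\le(1-\alpha+\alpha\xi_k)\|F_k\|+E_k(\alpha).\tag{16}$$
The term subtracted in (4) is at most $\alpha\|F_k\|/4$. Therefore
$$E_k(\alpha)\le\tfrac12\alpha\|F_k\|\quad\text{implies (4).}\tag{17}$$

Since $J$ is uniformly continuous on bounded sets, there is a nondecreasing function $\varphi$ with $\varphi(t)\to0$ as $t\to0$ such that
$$E_k(\alpha)\le\alpha\,\varphi(\alpha\|F_k\|)\,\|F_k\|\qquad(k\in\mathcal I).$$
By (17), $\alpha_k$ is bounded away from zero on $\mathcal I$. Together with (12), this gives $F(x^*)=0$.

Let $\tau_k=\|F_{k+1}\|/\|F_k\|$. For large $k\in\mathcal I$, (16) and (17) now give $\alpha_k=1$ and $\tau_k\le\xi_k+\varphi(\|F_k\|)$. For $k\notin\mathcal I$, (4) gives $\tau_k\le3/2\le6\xi_k$. By the arithmetic-geometric mean inequality,
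$$\Big(\frac{\|F_k\|}{\|F_0\|}\Big)^{1/k}\le\frac1k\sum_{j=0}^{k-1}\tau_j\to0.\tag{18}$$
As $J(x^*)$ is nonsingular, $\|x_k-x^*\|$ and $\|F_k\|$ have the same order. □

## 3. An explicit superlinear rate

In this section the Jacobian is Lipschitz continuous. The algorithm is unchanged and does not use the Lipschitz constant.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $\|J(x)-J(x')\|\le L\|x-x'\|$ on $\Omega_1$. There is an absolute constant $C$ such that Algorithm 2.1 satisfies*
$$\sum_{k=0}^\infty\frac{\|F_{k+1}\|}{\|F_k\|}\le\Gamma:=C\varepsilon^{-3}K^{1/(2p)}\,n\ln K\,\Big(1+\frac{L\|F_0\|}{m^2}\Big).\tag{19}$$
*Consequently, $\{x_k\}$ converges Q-superlinearly and*
$$\|F_k\|\le(\Gamma/k)^k\|F_0\|\qquad\text{for all }k\ge1.$$
*Moreover, $\alpha_k=1$ for all large $k$, and there are only finitely many cycles.*

**Proof.** Put $b=L\|F_0\|/m^2$. Since $\omega_k\le Lh_k$, $\beta^6\le3$ and $\beta^2\le2$, we have
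$$\delta_k\le b\eta_k,\qquad\delta_k+\|J_{k+1}-J_k\|/\mu\le2bt_k.\tag{20}$$

(i) We first show that $\ell_k\le1+4b$. Suppose that a cycle with $\ell_{k_0}\ge4b$ ends by Step 6(b). Step 6(a) did not apply, so throughout this cycle $4bt_k\le\theta_k\le\varepsilon$. In particular, $\delta_k\le\varepsilon/4$. If $k$ is regular and is not the last iteration of the cycle, then (14) and (20) give
$$1/\zeta_{k+1}\ge(1+\theta_k)(1-2bt_k)\ge(1+\theta_k)(1-\theta_k/2)\ge1.$$
By induction all iterations of the cycle are regular, which contradicts Lemma 2.5. Thus $\ell_k\le1+4b$.

The count in the proof of Lemma 2.5 now shows that there are finitely many cycles. From (13), (15) and (20),
$$\sum_{k=0}^\infty\xi_k\le900\,\varepsilon^{-3}(1+4b)K^{1/(2p)}n\ln K+\frac b2.\tag{21}$$

(ii) Put $b_k=L\|F_k\|/m^2$. We claim that
$$\tau_k\le6\xi_k+6\alpha_kb_k.\tag{22}$$
For $k\notin\mathcal I$ this was shown in the proof of Theorem 2.6, so let $k\in\mathcal I$. Whenever $[x_k,x_k+\alpha d_k]\subset\Omega_1$,
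$$E_k(\alpha)\le\tfrac12L\alpha^2\|d_k\|^2\le\alpha^2b_k\|F_k\|.$$
If also $\alpha\le1$ and $\alpha b_k\le1/2$, then (16) gives $\|F(x_k+\alpha d_k)\|\le\|F_k\|$. As in Lemma 2.4, the segment therefore stays in $\Omega$ for all $\alpha\le1$ with $\alpha b_k\le1/2$. By (17), all these values satisfy (4).

If $\alpha_k<1$, then $2\alpha_k$ was rejected. Hence $\alpha_kb_k>1/4$ and $\tau_k\le3/2\le6\alpha_kb_k$. If $\alpha_k=1$, then $[x_k,x_{k+1}]\subset\Omega_1$ by convexity, and (16) gives $\tau_k\le\xi_k+b_k$. This proves (22).

(iii) By (12), $\sum_k\alpha_kb_k\le18b$. Since $\varepsilon^{-3}n\ln K\ge1$, the bounds (21) and (22) yield (19). Hence $\tau_k\to0$, which gives Q-superlinear convergence because $J(x^*)$ is nonsingular. The bound on $\|F_k\|$ follows from the inequality in (18). Finally, $\xi_k\to0$ and $b_k\to0$, so part (ii) shows that the unit step is eventually accepted. □

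**Remark 3.2.** Fix $\varepsilon$. The choice $p=\lceil\ln K\rceil$ gives
$$\Gamma=O\big(n\ln(2\kappa)\,(1+L\|F_0\|/m^2)\big).$$
The product of the dimension and the logarithm of the condition number also governs the local bound of [12] for the classical BFGS method on strongly convex functions. The choice $p=1$ multiplies $\Gamma$ by $O(\sqrt\kappa)$ and eventually uses at most four function values per iteration. Theorem 2.3 holds for every $p$.

## 4. Conclusions

Superlinear convergence for symmetric indefinite equations does not require squaring the condition number. Under Assumption 2.1 with known $m$ and $M$, Algorithm 2.1 keeps its matrices positive definite with condition number at most $(1+\varepsilon)^4M/m$, and it converges globally and R-superlinearly. For a Lipschitz Jacobian it has an explicit global Q-superlinear rate.

By Lemma 1.1, $M/m$ is in general the smallest condition number for which $-B^{-1}JB^{-1}F$ is the Newton step for every residual. That lemma does not give a lower bound along an individual sequence of iterates. Our analysis assumes exact arithmetic, its constants are conservative, and the method has not been tested numerically.
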